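\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\cyc}[1]{\langle #1\rangle}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\pes}{pes}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Value of Memory in Convergence Rate Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Classification of Weakly-Hard Linear Control Loops with Invertible Modes}
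\maketitle

\paragraph{Abstract}
A convergence rate abstraction bounds the state of a weakly-hard control loop at run-time by one scalar, which is multiplied by a gain in every period. Gaukler et al.\ asked whether its pessimism shrinks if the gain also depends on earlier deadline hits and misses. We answer this for linear loops with invertible modes, in every dimension and for every execution constraint given by a finite strongly connected graph. Let $g(h)$ be the least exponential rate at which sound gains with a window of $h$ steps overestimate the state, in the worst case over all executions. We prove that $g$ is identically zero, decays exponentially at an explicit rate, or is not summable. The first two cases are characterized by conformality and domination of an irreducible block of the dynamics. We also determine when the bound can stay within a constant factor of the true state radius using unrestricted, fading or finite-state memory. This yields a quasi-Bernoulli measure on the one-sided two-shift that is not a Gibbs measure for any continuous potential. Finally, for $m<K$ and almost every $(m,K)$-loop whose dominant nominal poles are a complex pair, the pessimism has a positive lower bound that no memory removes.

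\section{Motivation}

A scheduler that occasionally skips a control task needs to know how much harm the recent skips have done. Gaukler, Rheinfels, Ulbrich and Roppenecker \cite{GRUR19} proposed to record this in a single number. Their \emph{convergence rate abstraction}
\begin{equation}
v_{k+1}=\rho_{\sigma_k}v_k+\beta|w_k|,\qquad |x_k|\le v_k,
\end{equation}
bounds the state $x_k$ under the disturbance $w_k$. The gain $\rho_{\sigma_k}$ depends on whether the controller ran in period $k$. The scheduler permits a skip whenever $v_k$ is small enough.

For this use, the bound has to be accurate along the execution that actually occurs. Every overestimate makes the scheduler refuse skips that would have been harmless. After observing that their abstraction is conservative, the authors of \cite{GRUR19} ask how serious the loss is and whether it can be reduced by letting the gain depend on $\sigma_{k-1}$ as well. We study this question for windows of every length and for more general forms of memory.

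\subsection{Problem Illustration}\label{sec:illustration}

Let $U$ be the planar rotation by one radian, and let
\begin{equation}
H=\mat{2&1\\1&1},\qquad S=\mat{0&1\\1&0}.
\end{equation}
The following four loops have a stable nominal mode $A_0$ and an unstable skip mode $A_1$, and all executions are allowed. If the gain may depend on the last $h$ outcomes, the best abstraction exceeds the true state radius by a factor of about $e^{g(h)k}$ after $k$ steps of the least favorable execution.

\begin{center}
\begin{tabular}{lll}
$A_0$ & $A_1$ & Pessimism $g(h)$\\\hline
$U/2$ & $2I$ & zero, already for $h=1$\\
$H/3$ & $SHS$ & positive and exponentially small in $h$\\
$H/3$ & $2S$ & of order exactly $1/h$\\
$U/2$ & $H$ & bounded away from zero
\end{tabular}
\end{center}

The entries are verified in Remark~\ref{rem:examples}. In the second loop, the recent outcomes almost determine the direction of the state, and hence its next growth factor. In the third, a long run of skips preserves directional information that has left the window. In the fourth, an execution can turn a stretched direction into a contracted one, which a scalar cannot record.

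\subsection{Solution Statement}

We consider linear loops with invertible modes under a strongly connected execution constraint. Irreducibility is not assumed.
\begin{enumerate}
\item Theorem~\ref{thm:main} shows that $g$ vanishes identically, decays exponentially, or satisfies $\sum_h g(h)=\infty$. It characterizes each case geometrically and identifies the exponential rate. Thus a longer window never makes an inexact abstraction exact, and a decay such as $h^{-2}$ is impossible.
\item Theorem~\ref{thm:tight} characterizes the loops whose state radius can be tracked within a constant factor, for three types of memory. If this is possible with a memory that fades at all, then it is possible with one that fades exponentially.
\item Theorem~\ref{thm:floor} and Corollary~\ref{cor:mk} show that oscillatory nominal dynamics almost always leave a positive pessimism under $(m,K)$-execution with $m<K$, even if the gain depends on the entire history.
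\end{enumerate}

\section{Notation}
\begin{itemize}
\item $|x|$ is the Euclidean norm, $\|M\|$ the spectral norm and $\spr(M)$ the spectral radius. The singular values of a $d\times d$ matrix are $s_1\ge\dots\ge s_d$, and $s_{d+1}:=0$.
\item $\Lambda^rM$ is the $r$-th exterior power. Its norm is $s_1\cdots s_r$. For invertible $M$, its second singular value is $s_{r+1}/s_r$ times its norm.
\item For a vector $\xi$ and a linear functional $\varphi$, the map $x\mapsto\varphi(x)\xi$ is written $\xi\varphi$.
\item A path $a$ in a directed graph has length $|a|$ and may be empty. The path $ab$ traverses first $a$ and then $b$. Writing it presupposes that the endpoints match.
\item $X\lesssim Y$ means $X\le CY$, and $X=O(Y)$ means $|X|\le CY$. The constant may depend on the system and on explicitly fixed objects, but not on the paths that vary. Dependence on the window length is marked as $O_h$. $X\asymp Y$ means $X\lesssim Y\lesssim X$.
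\end{itemize}

\section{Problem Statement for Gains with Memory}

\subsection{Problem Setting}

\paragraph{Given} The execution constraint is a finite directed graph with at least one edge. Loops and parallel edges are allowed. Each edge $e$ carries a matrix $A_e\in\R^{n\times n}$. An \emph{execution} is an infinite path $e_0e_1\dots$, along which
\begin{equation}
x_{k+1}=A_{e_k}x_k+w_k,\qquad |x_0|\le\bar x,\quad |w_k|\le\bar w_k .
\end{equation}
For $a=e_0\dots e_{k-1}$ we write $A_a:=A_{e_{k-1}}\cdots A_{e_0}$. For a closed path we put $L(a):=\log\spr(A_a)$.

\begin{assumption}[Connectivity and Invertibility]\label{ass}
The graph is strongly connected, and every $A_e$ is invertible.
\end{assumption}

This assumption holds throughout. We fix $D$ such that every vertex can be reached from every other in at most $D$ steps. By invertibility, adding a bounded number of edges at either end of a path changes each singular value by a bounded factor.

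Unconstrained execution corresponds to one vertex with one edge per mode. For $(m,K)$-weak execution, the vertices and edges are the binary words of length $K-1$ and $K$, respectively, with at most $K-m$ skips. An edge leads from its prefix to its suffix and carries the matrix of its last letter. This graph is strongly connected via the word without skips. A window of $h$ edges then contains $h+K-1$ outcomes.

\subsection{Goal}

Let $R_k$ be the largest possible $|x_k|$ for a given execution and given bounds $\bar x,\bar w_j$. Then
\begin{equation}\label{eq:radius}
R_k\ \le\ \|A_{e_0\dots e_{k-1}}\|\,\bar x+\sum_{j<k}\|A_{e_{j+1}\dots e_{k-1}}\|\,\bar w_j\ \le\ nR_k .
\end{equation}
For the second inequality, maximize each coordinate of $x_k$ separately and use that a matrix norm is at most the sum of the row norms.

A \emph{gain rule} is a real function $f$ on nonempty finite paths. It defines the abstraction
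\begin{equation}\label{eq:abstraction}
v_{k+1}=\rho_kv_k+\beta\bar w_k,\qquad v_0=\alpha\bar x,\qquad \rho_k:=\exp f(e_0\dots e_k).
\end{equation}
Let $f[b\,|\,a]$ be the sum of $f(ab')$ over all nonempty prefixes $b'$ of $b$. This is the logarithmic gain accumulated along $b$ after the history $a$. For empty $a$ we write $f[b]$.

\begin{definition}[Soundness, Tightness and Pessimism]
A gain rule is \emph{sound} if $\|A_b\|\lesssim e^{f[b|a]}$ for all $a,b$, and \emph{tight} if $\|A_b\|\asymp e^{f[b|a]}$ for all $a,b$. The \emph{pessimism} of a sound rule is
\begin{equation}
\pes(f):=\sup_{e_0e_1\dots}\ \limsup_{k\to\infty}\frac{f[e_0\dots e_{k-1}]-\log\|A_{e_0\dots e_{k-1}}\|}{k}.
\end{equation}
\end{definition}

Comparing the coefficients in \eqref{eq:radius} and \eqref{eq:abstraction} explains these terms. A rule is sound exactly if some $\alpha,\beta$ guarantee $R_k\le v_k$ for all executions and all bounds $\bar x,\bar w_j$. It is tight exactly if $R_k\le v_k\le CR_k$ can be guaranteed. Its pessimism is the worst exponential growth rate of $v_k/R_k$ without disturbance.

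A rule has \emph{window} $h$ if $f(a)$ depends only on the last $h$ edges whenever $|a|\ge h$. Our goal is to determine the nonincreasing function
\begin{equation}
g(h)=g_A(h):=\inf\{\pes(f)\mid f\text{ is sound and has window }h\},\qquad h\ge1.
\end{equation}
For unconstrained execution, $h=1$ gives the abstraction of \cite{GRUR19}.

For a window rule and a nonempty closed path $a$, let $f\cyc a:=\lim_j f[a^j]/j$ be the sum over one period. If $f$ is sound, the periodic execution $aaa\dots$ gives
\begin{equation}\label{eq:periodic}
0\le f\cyc a-L(a)\le\pes(f)\,|a| .
\end{equation}

\subsection{Window Norms as a Simple Abstraction}

In the limit, windows are as good as any other form of memory.

\begin{theorem}[Windows Are Asymptotically Optimal]\label{thm:window}
For every sound rule $f$ there is a constant $C_f$ with $g(h)\le\pes(f)+C_f/h$ for all $h$. Hence $\lim_h g(h)$ is the infimum of $\pes(f)$ over all sound rules.
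\end{theorem}
\begin{proof}
Choose $C_f\ge0$ with $\log\|A_b\|\le f[b|a]+C_f$ for all $a,b$. Let $f_h(a):=h^{-1}\log\|A_z\|$, where $z$ consists of the last $h$ edges of $a$, and let $f_h(a):=0$ for $|a|<h$.

For each of the $h$ offsets $i$, cut a path $b$ into consecutive pieces of length $h$, with a shorter remainder at either end. Let $\Sigma_i$ be the sum of $\log\|A_z\|$ over the full pieces $z$. Submultiplicativity and the soundness of $f$ give
\begin{equation}
\log\|A_b\|-O_h(1)\ \le\ \Sigma_i\ \le\ f[b]+C_f|b|/h+O_h(1).
\end{equation}
Each subpath of length $h$ is a piece for exactly one offset, so $f_h[b|a]=h^{-1}\sum_i\Sigma_i+O_h(1)$. The left inequality shows that $f_h$ is sound, and the right one bounds its pessimism.
\end{proof}

\section{Formal Definition of the System Classes}

\paragraph{Blocks}
Fix a base vertex $o$. A \emph{cycle} is a closed path at $o$. For each vertex $q$, fix paths $i_q$ from $o$ to $q$ and $j_q$ from $q$ to $o$, both empty for $q=o$. For an edge $e$ from $q$ to $q'$, replace $A_e$ by
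\begin{equation}
A_{i_{q'}}^{-1}A_eA_{i_q}=A_{i_{q'}j_{q'}}^{-1}A_{i_qej_{q'}} .
\end{equation}
This change of coordinates preserves the matrices of cycles and changes all other norms by bounded factors. It therefore affects neither soundness, tightness nor pessimism. For a single vertex it does nothing.

Afterwards, $A_{i_q}=I$, and the cycles generate the same matrix group as the edges. So do the closed paths at any vertex $q$, because they include $j_qai_q$ for every cycle $a$.

Now choose a basis in which all $A_e$ are block upper triangular with irreducible diagonal blocks. Each such diagonal family $B=(B_e)$ is called a \emph{block}. We write $\bar A$ for the block diagonal part of $A$.

\begin{definition}[Leading Blocks and Almost Multiplicativity]
A block $B$ is \emph{leading} if $\spr(B_a)=\spr(A_a)$ for all closed paths. It is \emph{norm-carrying} if $\|B_a\|\asymp\|A_a\|$ for all paths. A family $M=(M_e)$ is \emph{almost multiplicative} if $\|M_{ab}\|\asymp\|M_a\|\,\|M_b\|$ for all $a,b$.
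\end{definition}

An irreducible system is its own norm-carrying block. A reducible system need not have a leading block.

\begin{lemma}[Reduction to One Block]\label{lem:block}~
\begin{enumerate}
\item[(i)] Every path $a$ has a continuation $c$ of bounded length such that $ac$ is closed and $\|\bar A_a\|\lesssim\spr(A_{ac})$.
\item[(ii)] If $B$ is leading, then $g_A(h)\le g_B(h)$ for all $h$.
\item[(iii)] If $A$ is almost multiplicative, it has an almost multiplicative norm-carrying block. If $\bar A$ is almost multiplicative, then $A$ has an almost multiplicative leading block.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The matrices $\bar A_u$ of cycles span an algebra. It contains their inverses and therefore all $\bar A_a$. This algebra acts faithfully and semisimply, so it is semisimple and its trace form is nondegenerate. Choose cycles $c_l$ whose matrices form a basis. If $a$ leads from $q$ to $q'$, the matrices of the paths $c=j_{q'}c_li_q$ form a basis as well. Hence $\|\bar A_a\|\lesssim\max_c|\operatorname{tr}\bar A_{ac}|\le n\max_c\spr(A_{ac})$.

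(ii) By (i), $\|\bar A_a\|\lesssim\spr(B_{ac})\lesssim\|B_a\|$. A window rule $f$ that is sound for $B$ is therefore sound for every block. Expanding the triangular product $A_b$ gives $O((1+|b|)^n)$ terms. Each has fewer than $n$ off-diagonal factors, separated by products within single blocks. As $f$ is bounded, each term is $O(e^{f[b|a]})$. Thus $f+\varepsilon$ is sound for $A$ for every $\varepsilon>0$. Since $\|B_b\|\lesssim\|A_b\|$, the pessimism increases by at most $\varepsilon$.

(iii) Let $M\in\{A,\bar A\}$ be almost multiplicative. Suppose that no block satisfies $\|B_a\|\asymp\|M_a\|$ on cycles. Then for each block index $l$ there is a limit $Q_l$ of matrices $M_a/\|M_a\|$ of cycles whose $l$-th diagonal block vanishes. The product of all $Q_l$ is nilpotent. But almost multiplicativity implies that every finite product of such limits is nonzero, a contradiction. So $\|B_a\|\asymp\|M_a\|$ holds for some block on cycles, and by bounded extension on all paths. This block is almost multiplicative, and it is leading by Gelfand's formula.
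\end{proof}

\paragraph{Geometry of a block}
Let $B$ act on $V=\R^d$. Let $r$ be the largest index such that $s_r(B_a)\asymp s_1(B_a)$ for all paths, and put
\begin{equation}
\psi(a):=\frac{s_{r+1}(B_a)}{s_1(B_a)},\qquad \psi_h:=\max_{|a|=h}\psi(a),\qquad \hat B_a:=\Lambda^rB_a .
\end{equation}
Then $\|\hat B_a\|\asymp\|B_a\|^r$. Every limit of matrices $B_a/\|B_a\|$ has rank at least $r$. Let $\mathcal P(q,q')$ be the set of those limits, over paths from $q$ to $q'$, that have rank exactly $r$. It is compact, and it is nonempty by the maximality of $r$.

\begin{definition}[Types of Blocks]\label{def:types}
The block $B$ is
\begin{itemize}
\item \emph{conformal} if $r=d$,
\item \emph{dominated} if $r<d$ and $\psi_h$ decays exponentially,
\item \emph{transverse} if $P'P\ne0$ for all vertices $q,q',q''$ and all $P\in\mathcal P(q,q')$, $P'\in\mathcal P(q',q'')$.
\end{itemize}
\end{definition}

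A block is conformal exactly if all $B_e$ are similarities for a common inner product. Indeed, if $r=d$, the closure of the cycle matrices scaled to determinant $\pm1$ is a compact group, which preserves an inner product. Our use of ``dominated'' includes the requirement that the top $r$ singular values are comparable. Transversality says that the limiting images of past products meet the limiting kernels of future products only in zero, since a nonzero $P'P$ has rank $r$.

\begin{theorem}[Characterization of Almost Multiplicativity]\label{thm:transverse}
A block is almost multiplicative if and only if it is transverse. Conformal and dominated blocks are transverse. For a transverse block, $\theta:=\lim_h\psi_h^{1/h}$ exists. In the dominated case $0<\theta<1$. If a transverse block is neither conformal nor dominated, then $\psi_h\asymp1$.
\end{theorem}
\begin{proof}~
\paragraph{Equivalence:}
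Almost multiplicativity passes to limits and so implies transversality. Conversely, transversality and compactness give $\|P'P\|\asymp1$. Let $a$ lead from $q$ to $q'$, and let $P\in\mathcal P(o,q)$ and $P'\in\mathcal P(q',o)$. After normalization, $B_aP$ belongs to $\mathcal P(o,q')$ and $P'B_a$ belongs to $\mathcal P(q,o)$. Hence
\begin{equation}
\|B_aP\|\asymp\|P'B_aP\|\asymp\|P'B_a\| ,
\end{equation}
so $\|B_aP\|$ is independent of $P$ up to constants. The images of the matrices in $\mathcal P(o,q)$ span a subspace that is invariant under closed paths at $q$. By irreducibility, finitely many of them span $V$. Therefore $\|B_aP\|\asymp\|B_a\|$ for all $P\in\mathcal P(o,q)$. Using this twice,
\begin{equation}
\|B_{ab}\|\ge\|B_bB_aP\|\asymp\|B_b\|\,\|B_aP\|\asymp\|B_b\|\,\|B_a\| .
\end{equation}

\paragraph{Conformal and dominated blocks:}
In the conformal case all limits are invertible. In the dominated case we use \cite[Theorem~A]{BG09}: for a continuous invertible linear cocycle over a homeomorphism of a compact space, uniform exponential decay of $s_{r+1}/s_r$ implies a dominated splitting of index $r$. Over the bi-infinite paths, this is a continuous invariant splitting $V=E\oplus F$ with $\dim E=r$ and $\|B_a|_F\|\lesssim|B_ax|$ for unit vectors $x\in E$. The subspace $F+\R x$ has codimension $r-1$, and the angle between $E$ and $F$ is bounded below. Thus
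\begin{equation}
\|B_a\|\lesssim s_r(B_a)\le\|B_a|_{F+\R x}\|\lesssim|B_ax| .
\end{equation}
The invariance of $E$ now gives almost multiplicativity.

\paragraph{Behavior of $\psi_h$:}
For $r=d$ we have $\psi_h=0$. For $r<d$ we have $\psi(a)\asymp\|\Lambda^{r+1}B_a\|/\|B_a\|^{r+1}$, so almost multiplicativity gives $\psi_{h+l}\le C\psi_h\psi_l$. By Fekete's lemma, $\theta$ exists and $C\psi_h\ge\theta^h$. Invertibility gives $\theta>0$. Either $\theta<1$ and the block is dominated, or $1/C\le\psi_h\le1$.
\end{proof}

\section{Related Work and Contribution}

Stability under weakly-hard constraints can be analyzed with automata and joint spectral radii \cite{VPM22}. Lyapunov functions that depend on a window of past modes \cite{LD06} or on an automaton state \cite{PEDJ16} characterize stability. These results concern one number, the worst growth rate over all admissible executions. The function $g$ instead compares the bound with the true growth along each execution, as required for the run-time use proposed in \cite{GRUR19}.

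The closest mathematical work is by B\'ar\'any, K\"aenm\"aki and Morris \cite{BKM20}. For invertible $2\times2$ matrices, they characterize almost multiplicativity by domination and conformality. They also determine when the associated equilibrium states are Bernoulli, Gibbs for a H\"older potential, or quasi-Bernoulli. The use of limiting images and kernels follows their approach, and our third example is of the mixed type that they discovered. Their description in the plane is more explicit than transversality.

Protasov and Voynov \cite{PV17} show that an irreducible semigroup of invertible matrices with constant spectral radius is orthogonal in a suitable basis. This is essentially the irreducible, memoryless case of our characterization of $g=0$.

Cuneo \cite{Cun20} proves that every almost additive sequence of potentials differs by $o(k)$ from the Birkhoff sums of a continuous function. In our terms, this corresponds to $g(h)\to0$ for almost multiplicative systems. To our knowledge, it has remained open whether the error can be made bounded for sequences of bounded variation.

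Several tools below are borrowed. Exterior powers, Zariski closures and cross-ratios are standard for linear semigroups \cite{BQ16}. Lemma~\ref{lem:cone} is an elementary form of the avalanche principle \cite{GS01}. The removal of signs in Lemma~\ref{lem:cross} is the argument of real phase retrieval \cite{BCE06}. The use of rotations to cancel growth, as in Theorem~\ref{thm:floor}, is familiar from the lower spectral radius \cite{BM15}.

Our contribution is the two-sided estimate of $g(h)$, the gap between exponential and nonsummable decay, and the classification of tight abstractions for arbitrary dimension, reducible systems and constrained executions. The fading-memory result needs only continuity in place of H\"older continuity, so it goes beyond \cite{BKM20} in the plane as well. It also shows that bounded error in Cuneo's theorem is impossible in general on one-sided shifts.

\section{Application to Gains with a Finite Window}

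\begin{theorem}[Pessimism of Window Gains]\label{thm:main}
Let Assumption~\ref{ass} hold. If there is a transverse leading block, then for all $h\ge1$
\begin{equation}\label{eq:main}
\frac{\psi_h}{h}\ \lesssim\ g(h)\ \lesssim\ \min\Big\{\psi_h,\ \frac1h\Big\}.
\end{equation}
Moreover, exactly one of the following cases occurs:
\begin{enumerate}
\item[(a)] Some leading block is conformal. Then $g(h)=0$ for all $h$.
\item[(b)] Some leading block is dominated. Then $\lim_h g(h)^{1/h}=\theta\in(0,1)$.
\item[(c)] Some leading block is transverse, but neither conformal nor dominated. Then $g(h)\asymp1/h$.
\item[(d)] There is no transverse leading block. Then $\sum_h g(h)=\infty$.
\end{enumerate}
\end{theorem}

The conclusions of (a) to (c) follow from \eqref{eq:main} and Theorem~\ref{thm:transverse}. They are incompatible with each other, so the cases are exclusive. The following subsections prove \eqref{eq:main} and (d).

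\subsection{Upper Bound}

For a transverse block $B$, define the gain rule
\begin{equation}
f^*(ue):=\frac1r\log\frac{\|\hat B_{ue}\|}{\|\hat B_u\|}\qquad(u\text{ a path},\ e\text{ an edge}).
\end{equation}

\begin{lemma}[Volume Growth as a Gain]\label{lem:fstar}
The rule $f^*$ is tight for $B$. If two paths share their last $h$ edges, their values of $f^*$ differ by $O(\psi_h)$.
\end{lemma}
\begin{proof}
The sum $f^*[b|a]$ telescopes to $r^{-1}\log(\|\hat B_{ab}\|/\|\hat B_a\|)$. By almost multiplicativity, this is $\log\|B_b\|+O(1)$.

Let the shared edges be $ze$ with $|z|=h-1$. The singular value decomposition gives $\hat B_z/\|\hat B_z\|=\zeta\chi+O(\psi_h)$ with a unit vector $\zeta$ and a unit functional $\chi$. For any preceding path $u$, it follows that
\begin{equation}
\|\hat B_{uze}\|-|\hat B_e\zeta|\,\|\hat B_{uz}\|=O\big(\psi_h\|\hat B_z\|\,\|\hat B_u\|\big)=O\big(\psi_h\|\hat B_{uz}\|\big).
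\end{equation}
So $\|\hat B_{uze}\|/\|\hat B_{uz}\|$ is independent of $u$ up to $O(\psi_h)$. This ratio is bounded away from zero because $\hat B_e$ is invertible. Hence the same estimate holds for its logarithm.
\end{proof}

\begin{proof}[Proof of the Upper Bound in \eqref{eq:main}]
Theorem~\ref{thm:window}, applied to $B$ and $f^*$, gives $g_B(h)\lesssim1/h$. Next, let $f$ apply $f^*$ to the last $h$ edges only. Then $|f-f^*|\le C\psi_h$, so $f+C\psi_h$ is sound for $B$ with pessimism at most $2C\psi_h$. Lemma~\ref{lem:block}(ii) transfers both bounds to $A$.
\end{proof}

\subsection{Information Carried Across a Window}\label{sec:cross}

For the lower bound, we show that $\psi(z)$ can be detected from the growth of executions that differ only before and after $z$. The first tool concerns products of matrices that have almost rank one.

\begin{lemma}[Products near Rank One]\label{lem:cone}
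Fix a functional $\varphi$ and a constant $C_0$. Let $\|M_i-\xi_i\varphi\|\le\delta$, where $\varphi(\xi_i)=1$ and $|\xi_i|\le C_0$. If $\delta$ is small enough, then
\begin{equation}
\log\|M_J\cdots M_1\|=O(\delta J+1).
\end{equation}
The threshold for $\delta$ and the constant depend only on $\varphi$ and $C_0$.
\end{lemma}
\begin{proof}
On the cone $|x|\le2C_0|\varphi(x)|$ we have $\varphi(M_ix)=(1+O(\delta))\varphi(x)$ and $|M_ix|\le C_0(1+2\delta)|\varphi(x)|$. For small $\delta$ the cone is therefore invariant. It contains a basis, and $|x|\asymp|\varphi(x)|$ holds on it.
\end{proof}

For the rest of this subsection, $B$ is a transverse block with $r<d$.

\paragraph{A separating cycle}
For $P\in\mathcal P(o,o)$, the square $P^2$ has rank $r$. So $\Lambda^rP$ has rank one and is not nilpotent. By approximating $P$, we find a cycle $p$ for which $\hat B_p$ has a simple real eigenvalue $\lambda$ of strictly largest modulus. The cycle is nonempty since $\dim\Lambda^rV>1$. For some $\kappa\in(0,1)$,
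\begin{equation}\label{eq:prox}
\lambda^{-N}\hat B_p^N=\xi\varphi+O(\kappa^N),\qquad\varphi(\xi)=1 .
\end{equation}
If $Q$ is a limit point of $B_p^N/\|B_p^N\|$, then $\Lambda^rQ$ is a nonzero multiple of $\xi\varphi$. Thus $\xi$ is the exterior product of a basis of an $r$-dimensional subspace $E$, the image of $Q$.

Almost multiplicativity applied to $p^Nup^N$, with $N\to\infty$, gives $|\varphi(\hat B_u\xi)|\asymp\|\hat B_u\|$ for all cycles $u$. We may therefore define
\begin{equation}
T(u):=\frac1r\log|\varphi(\hat B_u\xi)|,\qquad \xi_u:=\frac{\hat B_u\xi}{\varphi(\hat B_u\xi)},\qquad\ell:=\frac1r\log|\lambda| .
\end{equation}
The vector $\xi_u$ represents the subspace $B_uE$, and $|\xi_u|\asymp1$.

Put $y:=p^N$. By \eqref{eq:prox}, $\hat B_{yu}=\lambda^N\varphi(\hat B_u\xi)\,(\xi_u\varphi+O(\kappa^N))$, uniformly in $u$. For all sufficiently large $N$ and all cycles $u_1,\dots,u_J$, Lemma~\ref{lem:cone} gives
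\begin{equation}\label{eq:sep}
\log\|B_{yu_1yu_2\dots yu_J}\|=\sum_{i=1}^J\big(T(u_i)+N\ell\big)+O(\kappa^NJ+1).
\end{equation}
If $B$ is leading, repeating the path and using Gelfand's formula yields
\begin{equation}\label{eq:sepL}
L(yu_1\dots yu_J)=\sum_{i=1}^J\big(T(u_i)+N\ell\big)+O(\kappa^NJ).
\end{equation}
Finally, for cycles $a,z,b$ define the logarithmic cross-ratio
\begin{equation}
\Delta(a,z,b):=T(azb)-T(az)-T(zb)+T(z).
\end{equation}
It measures how much the effect of $b$ depends on whether $a$ occurred before $z$.

\begin{lemma}[Cross-Ratios Detect $\psi$]\label{lem:cross}
There are finite sets $\mathcal A,\mathcal B$ of cycles such that, for all cycles $u,u',z$,
\begin{align}
|\xi_u-\xi_{u'}|&\lesssim\max_{b\in\mathcal B}\big|T(ub)-T(u)-T(u'b)+T(u')\big|,\label{eq:retrieval}\\
\psi(z)&\lesssim\max_{a\in\mathcal A,\,b\in\mathcal B}|\Delta(a,z,b)| .\label{eq:detect}
\end{align}
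Moreover, there are infinitely many distinct vectors $\xi_u$.
\end{lemma}
\begin{proof}~
\paragraph{An irreducible subspace:}
Let $G$ be the Zariski closure in $\mathrm{GL}(V)$ of the matrices $B_u$ of cycles. The Zariski closure of a semigroup of invertible matrices is a group \cite{BQ16}. Its Zariski identity component $G^0$ is an irreducible variety and a normal subgroup of finite index. By Clifford's theorem, the irreducible $G$-module $V$ is semisimple under $G^0$. In characteristic zero, tensor products of finite-dimensional semisimple representations are semisimple \cite{Che55}. So $\Lambda^rV$ is semisimple under $G^0$, and there is a $G^0$-irreducible subspace $W$ on which $\varphi\ne0$.

Some power of $B_p$ lies in $G^0$. By \eqref{eq:prox}, the map $\xi\varphi$ therefore preserves every $G^0$-invariant subspace. Hence every $G^0$-irreducible subspace on which $\varphi\ne0$ contains $\xi$, which shows that $W$ is the only one. For a cycle $u$, the subspace $\hat B_uW$ is $G^0$-irreducible by normality, and $\varphi(\hat B_u\xi)\ne0$. Thus $\hat B_uW=W$, and all $\xi_u$ lie in $W$.

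\paragraph{Choice of $\mathcal B$:}
We claim that the functionals $\varphi_b:=\varphi\hat B_b|_W$ of cycles $b$ do not lie in a finite union of proper subspaces of $W^*$. Otherwise, there are nonzero $\zeta_1,\dots,\zeta_l\in W$ such that the polynomial $\prod_i\varphi((\Lambda^r\gamma)\zeta_i)$ vanishes for all $\gamma=B_b$, and hence on $G$. One of its factors then vanishes on the irreducible variety $G^0$. But the $G^0$-orbit of $\zeta_i$ spans $W$, on which $\varphi\ne0$. This proves the claim.

Let $t:=\dim W$. By the claim, we can successively choose $2t-1$ cycles $b$ such that any $t$ of the $\varphi_b$ form a basis of $W^*$. Let $\mathcal B$ consist of these cycles.

\paragraph{Proof of \eqref{eq:retrieval}:}
Let $\eta$ be the maximum on the right. For $b\in\mathcal B$, the numbers $|\varphi_b(\xi_u)|=e^{r(T(ub)-T(u))}$ are bounded, so
\begin{equation}
|\varphi_b(\xi_u)|-|\varphi_b(\xi_{u'})|=O(\eta).
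\end{equation}
For one of the two signs, at least $t$ of the functionals thus satisfy $\varphi_b(\xi_u\pm\xi_{u'})=O(\eta)$. They form a basis, so $|\xi_u\pm\xi_{u'}|\lesssim\eta$. For the minus sign we are done. For the plus sign, $\varphi(\xi_u+\xi_{u'})=2$ gives $1\lesssim\eta$, and the claim follows because the $\xi_u$ are bounded.

\paragraph{Proof of \eqref{eq:detect}:}
By irreducibility, there is a finite set $\mathcal A$ of cycles such that the subspaces $B_aE$, $a\in\mathcal A$, span $V$. For a unit vector $x\in B_aE$ we have $B_zx\wedge\xi_{az}=0$, and hence
\begin{equation}
\dist(B_zx,B_zE)\,|\xi_z|=|B_zx\wedge\xi_z|\le\|B_z\|\,|\xi_z-\xi_{az}| .
\end{equation}
Applying this to a fixed basis of such vectors shows that $B_z$ is within $O(\|B_z\|\max_a|\xi_z-\xi_{az}|)$ of a map of rank $r$. This bounds $s_{r+1}(B_z)$. Now use \eqref{eq:retrieval} with $u=az$ and $u'=z$.

\paragraph{Infinitely many directions:}
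If there were only finitely many lines $\R\xi_u$, then $G$ would permute them and $G^0$ would fix each of them. Then $W=\R\xi$, so $E$ would be invariant under all cycles. This contradicts $r<d$.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of the Lower Bound in \eqref{eq:main}]
For $r=d$ there is nothing to prove, so let $r<d$. Extend a path that attains $\psi_h$ to a cycle $z$ with $h\le|z|\le h+2D$ and $\psi(z)\asymp\psi_h$. Let $y=p^N$ with $N=C_1h$ for a large integer $C_1$, and let $f$ be sound with window $h$.

Both $y$ and $z$ fill an entire window. For all cycles $a,b$, this gives $f\cyc{yazb}=f[az\,|\,y]+f[by\,|\,z]$. The first term does not involve $b$ and the second does not involve $a$. Therefore
\begin{equation}
f\cyc{yazb}-f\cyc{yaz}-f\cyc{yzb}+f\cyc{yz}=0 .
\end{equation}
By \eqref{eq:sepL} with $J=1$, the same alternating sum for $L$ equals $\Delta(a,z,b)+O(\kappa^N)$. For $a\in\mathcal A$ and $b\in\mathcal B$, all four cycles have length $O(C_1h)$. Combining \eqref{eq:periodic} and \eqref{eq:detect} gives
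\begin{equation}
\psi_h\le C\big(C_1h\,\pes(f)+\kappa^{C_1h}\big),
\end{equation}
where $C$ is independent of $f$, $h$ and $C_1$. By invertibility, $\psi_h\ge c^h$ for some $c>0$. Fix $C_1$ so large that $C\kappa^{C_1h}\le c^h/2$ for all $h\ge1$. Then $\psi_h\lesssim h\pes(f)$.
\end{proof}

\subsection{Summable Pessimism}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
We assume $\sum_hg(h)<\infty$ and construct a transverse leading block. For $j\ge0$, choose a sound rule $f_j$ with window $2^j$ and $\pes(f_j)\le\varepsilon_j:=g(2^j)+4^{-j}$. Since $g$ is nonincreasing, $\sum_j2^j\varepsilon_j<\infty$.

\paragraph{Locality of the defect:}
For nonempty closed paths $a,b$ at a common vertex and a rule $f$ with window $h$, put
\begin{equation}
\partial f(a,b):=f\cyc{ab}-f\cyc a-f\cyc b .
\end{equation}
Let $|a|\ge h$, and let $a'$ consist of the first $h$ edges of $a$. The windows inside $a$ cancel, leaving
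\begin{equation}
f\cyc{ab}-f\cyc a=f[ba'\,|\,a]-f[a'\,|\,a].
\end{equation}
So $\partial f(a,b)$ depends on $a$ only through its first and last $h$ edges. By symmetry, the same holds for $b$. Replacing the middle of a long path by a shortest connection, we may assume $|a|,|b|\le2h+D$ when evaluating $\partial f$.

\paragraph{Summation over scales:}
The rule $f_{j+1}-f_j$ has window $2^{j+1}$. By \eqref{eq:periodic}, $|(f_{j+1}-f_j)\cyc c|\le(\varepsilon_j+\varepsilon_{j+1})|c|$ for every nonempty closed path $c$. Locality now gives, uniformly in $a,b$,
\begin{equation}
|\partial(f_{j+1}-f_j)(a,b)|\le4(2^{j+2}+D)(\varepsilon_j+\varepsilon_{j+1}).
\end{equation}
These bounds are summable. Furthermore, $\partial f_0=0$ and $f_j\cyc c\to L(c)$. Hence
\begin{equation}\label{eq:quasi}
L(ab)=L(a)+L(b)+O(1)
\end{equation}
for all closed paths $a,b$ at a common vertex.

\paragraph{From spectral radii to norms:}
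For a closed path $a$, Lemma~\ref{lem:block}(i) and \eqref{eq:quasi} give $\|\bar A_a\|\lesssim\spr(A_{ac})\lesssim\spr(A_a)\le\|\bar A_a\|$. So \eqref{eq:quasi} says that $\|\bar A_{ab}\|\asymp\|\bar A_a\|\,\|\bar A_b\|$ for closed paths. Arbitrary consecutive paths $a,b$ can be closed at their common vertex by adding at most $D$ edges before $a$ and after $b$. Thus $\bar A$ is almost multiplicative. By Lemma~\ref{lem:block}(iii) and Theorem~\ref{thm:transverse}, there is a transverse leading block.
\end{proof}

\begin{remark}[Necessity of Invertibility]
Let $A_i=\zeta_i\varphi_i$, $i\in\{0,1\}$, have rank one with all $\varphi_i(\zeta_j)\ne0$, and let execution be unconstrained. The gain $|\varphi_{\sigma_k}(\zeta_{\sigma_{k-1}})|$ is tight, so $g(2)=0$. If $L(01)\ne L(0)+L(1)$, then \eqref{eq:periodic} gives $g(1)>0$. Theorem~\ref{thm:main} therefore does not extend to singular modes as stated.
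\end{remark}

\section{Application to Other Types of Memory}

An implementation may also keep a filter state or an automaton. Let $\var_h(f)$ be the supremum of $|f(u)-f(u')|$ over paths that share their last $h$ edges. A rule has \emph{fading memory} if $\var_h(f)\to0$, at any speed. It is \emph{finite-state} if $f(ue)$ depends only on $e$ and on the state of a deterministic finite automaton after reading $u$. Such an automaton may remember arbitrarily old events, for example the parity of the number of skips.

\begin{theorem}[Existence of Tight Abstractions]\label{thm:tight}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] A tight rule exists if and only if some norm-carrying block is transverse.
\item[(ii)] A tight rule with fading memory exists if and only if some norm-carrying block is conformal or dominated. In this case, $\var_h(f)$ can be made exponentially small.
\item[(iii)] A sound finite-state rule with zero pessimism exists if and only if some norm-carrying block is conformal. In this case, there is a tight rule with window $1$.
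\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i) and of Sufficiency]
If $B$ is norm-carrying and transverse, then $f^*$ is tight for $A$ and $\var_h(f^*)\lesssim\psi_h$ by Lemma~\ref{lem:fstar}. If $B$ is conformal, then $f^*(ue)=d^{-1}\log|\det B_e|$ has window $1$. This proves sufficiency in all three parts.

Conversely, if $f$ is tight, the identity $f[ab]=f[a]+f[b|a]$ shows that $A$ is almost multiplicative. Lemma~\ref{lem:block}(iii) and Theorem~\ref{thm:transverse} then give a transverse norm-carrying block.
\end{proof}

\begin{proof}[Proof of Necessity in (ii)]
Let $f$ be tight with fading memory, and let $B$ be a block as in (i). Suppose that $B$ is neither conformal nor dominated, so that $\psi_h\asymp1$. By \eqref{eq:detect}, there are fixed cycles $a,b$, a number $\delta>0$ and a set $\mathcal Z$ of arbitrarily long cycles $z$ on which $\Delta(a,z,b)$ has constant sign and modulus at least $\delta$. Fix $y=p^N$ with $N$ so large that the error in \eqref{eq:sep} is at most $\delta J/8+O(1)$.

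\paragraph{Two random executions:}
Let $X_1,\dots,X_J$ be independent fair bits. For cycles $z_1,\dots,z_J\in\mathcal Z$ chosen below, consider the path
\begin{equation}
u=(y\,a^{X_1}z_1b^{Y_1})\,(y\,a^{X_2}z_2b^{Y_2})\cdots(y\,a^{X_J}z_Jb^{Y_J}).
\end{equation}
In the first experiment $Y_i=X_i$, and in the second $Y_i=1-X_i$. The two expectations of $T(a^{X_i}z_ib^{Y_i})$ differ by $\Delta(a,z_i,b)/2$. By \eqref{eq:sep}, the two expectations of $\log\|B_u\|$ differ by at least $\delta J/4-O(1)$, however the $z_i$ are chosen.

\paragraph{The rule cannot distinguish them:}
Cut $u$ immediately after each $z_i$. The pieces are
\begin{equation}
c_0=ya^{X_1}z_1,\qquad c_i=b^{Y_i}ya^{X_{i+1}}z_{i+1}\quad(1\le i<J),\qquad c_J=b^{Y_J}.
\end{equation}
Each single piece has the same distribution in both experiments. The piece $c_0$ contributes $f[c_0]$ to $f[u]$. For $i\ge1$, the contribution of $c_i$ differs from $f[c_i\,|\,z_i]$ by at most $|c_i|\var_{|z_i|}(f)$.

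The length of $c_i$ is bounded in terms of $z_{i+1}$ and does not depend on $z_i$. We can therefore choose $z_J,z_{J-1},\dots,z_1$, in this order, so long that each of these errors is at most $1/J$. The two expectations of $f[u]$ then differ by at most $2$. For large $J$, this contradicts $f[u]=\log\|B_u\|+O(1)$.
\end{proof}

\begin{proof}[Proof of Necessity in (iii)]
Let $f$ be sound and finite-state with $\pes(f)=0$. Include the current vertex in the automaton state. Choose a strongly connected class $\mathcal S$ of reachable states that cannot be left. Every vertex occurs in $\mathcal S$. We write $f[b|s]$ for the gain accumulated from the state $s$.

If a path $u$ leads from $s\in\mathcal S$ back to $s$, consider an execution that reaches $s$ and then repeats $u$. Soundness and $\pes(f)=0$ give
\begin{equation}\label{eq:return}
f[u\,|\,s]=L(u).
\end{equation}
Every path $b$ from $s$ has a continuation $c$ of bounded length that returns to $s$. So $e^{f[b|s]}\lesssim\spr(A_{bc})\lesssim\|A_b\|$, and soundness gives the reverse bound. Hence $A$ is almost multiplicative and has a transverse norm-carrying block $B$, which is also leading.

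Suppose $r<d$, and use the notation of Section~\ref{sec:cross}. By iterating $p$, find a state $s\in\mathcal S$ at the vertex $o$ that is fixed by some power $p^j$, $j\ge1$. By Lemma~\ref{lem:cross}, there are cycles $u,u'$ with $\xi_u\ne\xi_{u'}$ that lead from $s$ to the same state.

Let $b$ be any cycle, and let $y=p^N$ with $N$ a large multiple of $j$. There is a cycle $c$ such that both $yubyc$ and $yu'byc$ lead from $s$ to $s$. Their accumulated gains differ by $f[u|s]-f[u'|s]$. From \eqref{eq:return} and \eqref{eq:sepL}, with $N\to\infty$, we obtain
\begin{equation}
T(ub)-T(u'b)=f[u\,|\,s]-f[u'\,|\,s].
\end{equation}
This holds for every cycle $b$, including the empty one. So \eqref{eq:retrieval} gives $\xi_u=\xi_{u'}$, a contradiction.
\end{proof}

\paragraph{Connection to Gibbs measures}
Let $\tau$ be the shift on the one-sided sequences $\omega=\omega_0\omega_1\dots$ of zeros and ones, and let $[a]$ be the cylinder of a word $a$. A measure $\mu$ is \emph{quasi-Bernoulli} if $\mu[ab]\asymp\mu[a]\mu[b]$. It is \emph{Gibbs} for a potential $\phi$ if, for some constant $P$,
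\begin{equation}
\mu[\omega_0\dots\omega_{k-1}]\asymp\exp\Big(\sum_{i<k}\phi(\tau^i\omega)-kP\Big).
\end{equation}

\begin{corollary}[Quasi-Bernoulli Does Not Imply Gibbs]\label{cor:gibbs}
Let $A_0=H$ and $A_1=S$ as in Section~\ref{sec:illustration}. The sequence $F_k(\omega):=\log\|A_{\omega_0}\cdots A_{\omega_{k-1}}\|$ is almost additive, that is, $F_{k+l}=F_k+F_l\circ\tau^k+O(1)$. No continuous function $\phi$ on the one-sided shift satisfies
\begin{equation}\label{eq:bounded}
\sup_{k,\omega}\Big|F_k(\omega)-\sum_{i<k}\phi(\tau^i\omega)\Big|<\infty .
\end{equation}
Consequently, there is an invariant quasi-Bernoulli probability measure on this shift that is not Gibbs for any continuous potential.
\end{corollary}
\begin{proof}
The matrices $H$ and $S$ are symmetric and do not commute, so the pair is irreducible. Both are nonnegative and preserve the cone of positive vectors with $1/2\le x_1/x_2\le2$. On this cone $|A_ax|\asymp\|A_a\|\,|x|$, so the pair is almost multiplicative. The powers of $H$ show that $r=1$, and the powers of $S$ show that $\psi_h=1$.

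If $\phi$ satisfied \eqref{eq:bounded}, then $f(e_0\dots e_k):=\phi(e_k\dots e_000\dots)$ would be tight. By uniform continuity it would have fading memory, contrary to Theorem~\ref{thm:tight}(ii).

An almost additive sequence of bounded variation on a full shift has an invariant probability measure with $\mu[\omega_0\dots\omega_{k-1}]\asymp e^{F_k(\omega)-kP}$ for some $P$ \cite{Bar06}. This applies because $F_k$ is constant on cylinders of length $k$. The measure is quasi-Bernoulli. If it were Gibbs for a continuous potential, adding a constant to that potential would give \eqref{eq:bounded}.
\end{proof}

\section{Application to $(m,K)$-Weak Execution with Oscillatory Dynamics}

Controllers are often tuned so that the dominant closed-loop poles form a complex pair. We now show that the pessimism of such a loop almost always stays bounded away from zero.

\begin{theorem}[Pessimism That No Memory Removes]\label{thm:floor}
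Let Assumption~\ref{ass} hold. Let $a$ be a cycle such that the eigenvalues of $A_a$ of largest modulus are one simple nonreal pair whose argument is an irrational multiple of $\pi$. Let $\Pi$ be the spectral projection onto the corresponding real plane $E$. Equip $E$ with an inner product for which $A_a|_E$ is a similarity. Suppose that, for some cycle $b$, the map $Z:=\Pi A_b|_E$ is invertible and is not a similarity. Then there is $g_\infty>0$ such that $\pes(f)\ge g_\infty$ for every sound rule $f$.
\end{theorem}
\begin{proof}~
\paragraph{Reduction to cancellation:}
For nonempty cycles $u,c$, put $\Gamma(u,c):=\log\|A_u\|+\log\|A_c\|-\log\|A_{uc}\|$. Applying soundness to each piece of the execution $ucuc\dots$ gives
\begin{equation}
\pes(f)\ge\frac{\Gamma(u,c)-2C_f}{|uc|},
\end{equation}
with $C_f$ as in Theorem~\ref{thm:window}. It suffices to find arbitrarily long pairs for which $\Gamma(u,c)$ is at least a fixed positive multiple of $|uc|$.

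Scalar factors cancel in $\Gamma$, and a change of norm alters it by $O(1)$. We may thus assume that $A_a|_E$ is a rotation, that $|\det Z|=1$ and that $\Pi$ is orthogonal.

\paragraph{Available matrices:}
By irrationality, for every rotation $O$ of $E$, the map $ZO\Pi$ is a limit of matrices $A_a^{l'}A_bA_a^{l}$. Fix $\nu$ with $s_2(Z)<\nu<1$. By compactness, there are rotations $O_1,\dots,O_t$ such that every unit vector $x\in E$ satisfies $|ZO_ix|<\nu$ for some $i$. By the polar decomposition, there is also a rotation $O_0$ such that $ZO_0$ has the eigenvalues $s_1(Z)$ and $\pm s_2(Z)$.

Choose cycles whose matrices $M_0,\dots,M_t$ are within $\delta$ of the maps $ZO_i\Pi$. Let $\mathcal C$ be the cone of vectors at an angle of at most $\sqrt\delta$ from $E$. For small $\delta$, the following statements hold:
\begin{itemize}
\item Every $M_i$ maps $\mathcal C$ into itself, because the images have angle $O(\delta)$.
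\item For every $x\in\mathcal C$, some $M_i$ satisfies $|M_ix|\le\nu|x|$.
\item $M_0$ has a simple eigenvalue $\lambda_0$ of strictly largest modulus, with a unit eigenvector $\zeta\in\mathcal C$.
\end{itemize}

\paragraph{Cancellation at a linear rate:}
For each $j$, there is thus a product $Q_j$ of $j$ factors $M_i$ with $|Q_j\zeta|\le\nu^j$. On the other hand, $\Lambda^2M_i=\pm\Lambda^2\Pi+O(\delta)$, and $\Lambda^2\Pi$ is a projection of rank one. Lemma~\ref{lem:cone} gives
\begin{equation}
\log\|Q_j\|\ge\tfrac12\log\|\Lambda^2Q_j\|\ge-C(\delta j+1)
\end{equation}
with $C$ independent of $\delta$. Fix $\delta$ so small that $C\delta<\log(1/\nu)$.

We have $\lambda_0^{-N}M_0^N=\zeta\chi+O(\kappa_0^N)$ for a functional $\chi$ and some $\kappa_0<1$. The norm $\|Q_j\|$ grows at most exponentially. For $N=C_2j$ with a large integer $C_2$, it follows that $\|Q_jM_0^N\|\lesssim\nu^j\|M_0^N\|$. The cycles $u$ and $c$ belonging to $M_0^N$ and $Q_j$ therefore satisfy $|uc|\asymp j$ and
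\[
\Gamma(u,c)\ge\big(\log(1/\nu)-C\delta\big)j-O(1).\qedhere
\]
\end{proof}

\begin{corollary}[Typical Oscillatory Loops]\label{cor:mk}
Let $n\ge2$ and $0\le m<K$. Consider the pairs $(A_0,A_1)$ for which the eigenvalues of the nominal mode $A_0$ of largest modulus are one simple nonreal pair. For Lebesgue-almost every such pair, the pessimism of all sound rules under $(m,K)$-weak execution has a common positive lower bound.
\end{corollary}
\begin{proof}
Almost every such pair is invertible, and its dominant nominal eigenvalues have an argument that is an irrational multiple of $\pi$. Take the word without skips as base vertex. Let $a$ be one nominal step, and let $b$ be one skip followed by $K-1$ nominal steps. Then $Z$ is a similarity times $\Pi A_1|_E$. For fixed $A_0$, the linear map $A_1\mapsto\Pi A_1|_E$ is onto the endomorphisms of $E$. The singular maps and the similarities form a null set among these, so Theorem~\ref{thm:floor} applies almost everywhere.
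\end{proof}

\begin{remark}[The Introductory Examples]\label{rem:examples}
Scaling a mode by a positive number does not change $g$. The first pair in Section~\ref{sec:illustration} is irreducible and conformal. The matrices $H$ and $SHS$ are symmetric and do not commute, so the second pair is irreducible. They have determinant $1$, nonnegative entries and row sums at least $2$. Hence $\psi_h\le4^{-h}$, and case (b) of Theorem~\ref{thm:main} applies. The third pair is in case (c) by the proof of Corollary~\ref{cor:gibbs}. The fourth satisfies Theorem~\ref{thm:floor} with $Z=H$.
\end{remark}

\section{Conclusion}

For linear loops with invertible modes under a strongly connected constraint, we determined when memory in the gain makes a scalar abstraction exact or rapidly accurate. If a leading block is conformal, a window of one edge already achieves $g=0$. If a leading block is dominated, the pessimism decays exponentially with the window length, at the rate of the worst singular value ratio. In all other cases it is not summable. For almost every oscillatory $(m,K)$-loop with $m<K$ it has a positive lower bound, so a run-time bound with the correct growth rate cannot have the scalar form \eqref{eq:abstraction}.

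Three questions remain open. In case (d) of Theorem~\ref{thm:main} we proved only that $g$ is not summable, and we do not know whether $g(h)\gtrsim1/h$ always holds there. We have given no algorithm that decides to which case a system belongs. Finally, singular modes, which arise for example when a skip resets a stored input to zero, and nonlinear dynamics are not covered.

\end{document}
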